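# Appointment Scheduling Under k-Wise Independent Patient Behavior: A Sharp 1/k Law

Claude

*Autonomous unpublished manuscript*

This paper studies how far the cost of an appointment schedule can be moved by dependence that is invisible in every group of $k$ patients. Show-up probabilities and service distributions may depend on the schedule in any way. We assume that patient workloads have variances bounded below and fourth central moments bounded above. We also assume that cost rates have bounded ratios, except that waiting may be arbitrarily cheap. We prove that for every $k\ge4$ and every schedule, each $k$-wise independent law has expected cost within a factor $1\pm C/k$ of the cost under full independence. The constant does not depend on the number of patients. The order $1/k$ is attained, even by optimal values, and a known construction rules out any such bound for $k\le3$. It follows that a schedule optimal for either the independent or the robust model is nearly optimal under every law in the ambiguity set once $k$ is large. The main tool is a sharp comparison theorem for the expected maximum of a random walk with $k$-wise independent steps and arbitrary drift.

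*Key words:* Distributionally Robust Optimization; Limited Independence; Random Walk; Appointment Scheduling; Patient No-shows

## 1. Introduction

A clinic manager is revising the morning template. Her records show that attendance varies with the hour. Once the hour is accounted for, any two patients appear to act independently, and so do any three or four. She has too little data to check groups of fifty. Yet the wait of a patient at noon depends on everyone booked since eight. Can she plan as if all patients were independent?

Distributionally robust scheduling protects against this concern by minimizing the worst expected cost over all laws consistent with the available information. Kong et al. (2013) use means and covariances. Mak et al. (2015) use marginal moments, Jiang et al. (2017) use means and supports, and Padmanabhan et al. (2021) use partial correlations.

Our starting point is the model of Kong et al. (2020), in which show-up probabilities depend on the schedule. The manuscript version of that paper fixes the first two moments of independent attendance indicators and optimizes against every nonnegative law with those moments. It reports that the resulting schedules also perform well under independence. This raises two questions: (1) how much joint information makes the robust and independent models agree, and (2) must that amount grow with the length of the session?

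We answer both questions for the hierarchy in which any $k$ patients are independent. With unit service times and $k\ge4$, this is the same as fixing all mixed moments of degree at most $k$.

This paper makes three main contributions.

- **Random walks.** If the steps have variances bounded below and bounded fourth moments, then $k$-wise independence with $k\ge4$ determines the expected maximum of an $n$-step walk to within $O(\sqrt n/k)$. The drift is arbitrary, and the bound improves when the drift makes distant maxima unlikely.
- **Schedules.** Under the same moment conditions and bounded cost ratios, the relative error in the cost of every schedule is $O(1/k)$, uniformly in the number of patients. The comparison holds schedule by schedule, so it allows any dependence of attendance on the schedule.
- **Tightness.** The order $1/k$ cannot be improved in either statement.

Two lines of work are closest to ours. The first concerns walks with limited independence. Such walks can behave quite differently from independent ones (Benjamini et al. 2006). Braverman et al. (2017) show that four-wise independent signs have expected maximum $O(\sqrt n)$. Narayanan (2022) extends that bound to general steps and shows that it fails under three-wise independence. These results give the order of magnitude of the maximum. We determine how quickly its expectation approaches the independent value.

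The second line concerns halfspaces. Independence of order $\tilde O(\varepsilon^{-2})$ determines the probability of a halfspace of uniform bits to within $\varepsilon$, and the exponent is optimal (Diakonikolas et al. 2010, Benjamini et al. 2012). For intersections of $d$ halfspaces, Gopalan et al. (2010) obtain order $\tilde O(d^6/\varepsilon^2)$ under conditions on the marginals. Klivans et al. (2026) obtain degree $\tilde O(d^3)$ for Gaussians at constant error. A waiting-time event is such an intersection. Coarsening time and applying these bounds gives convergence, but more slowly than $k^{-1/2}$.

Our ratio of robust to independent cost is a higher-order version of the correlation gap of Agrawal et al. (2012). The techniques that we borrow are credited in Section 3.2.

Section 2 gives two examples of the effect of dependence. Section 3 develops the random walk theorem. Section 4 applies it to appointment scheduling, and Section 5 concludes. The longer proofs are in the Appendix.

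## 2. Dependence Effects on Session Costs

In both examples, $m$ patients each attend with probability $1/2$ and need one unit of service. The session has length $m/2$, and the cost is idle time plus overtime. We write $\mu$ for the independent law.

### 2.1. Dependence Invisible to Three Patients

Book the patients half a unit apart. Overtime is then half the maximum of a walk with steps $\pm1$, and expected idle time equals expected overtime. The expected cost under $\mu$ is $O(\sqrt m)$.

Narayanan (2022) constructs, for arbitrarily large $m$, three-wise independent uniform signs whose partial sums satisfy $E\max_j|S_j|\ge c\sqrt m\log m$. Reverse their order and, if necessary, negate them. This gives a three-wise independent attendance law with expected cost $\Omega(\sqrt m\log m)$. Two or three moments therefore do not determine the cost of a schedule within any constant factor.

### 2.2. Dependence Invisible to k Patients

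Let $m=2r$, book everyone at time zero, and let $B$ be the number who attend. The cost is $|B-r|$. Consider the classical parity law
$$dP=\big(1+(-1)^{B+r+1}\big)\,d\mu .$$
Any $m-1$ patients are independent under $P$. Two applications of $\sum_{j\ge h}(-1)^j\binom mj=(-1)^h\binom{m-1}{h-1}$ give
$$E_\mu\big[(-1)^{B+r+1}(B-r)^+\big]=2^{-m}\binom{m-2}{r-1}.$$
Also $E_\mu(B-r)^+=2^{-m}\frac r2\binom mr$. Under both laws $B$ is symmetric about $r$, so
$$E_P|B-r|=\Big(1+\frac1{m-1}\Big)E_\mu|B-r|. \tag{1}$$
Thus $k$-wise independence permits a relative error of order $1/k$.

## 3. An Approach of Complex-Time Smoothing

### 3.1. Random Walks with Limited Independence

Let $X_1,\dots,X_n$ be independent under a law $\mu$, with
$$EX_l=0,\qquad EX_l^2\ge\sigma^2>0,\qquad EX_l^4\le1. \tag{2}$$
They need not be identically distributed. A law $P$ is *$k$-wise independent* if every set of at most $k$ coordinates has the same law under $P$ as under $\mu$.

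Given real numbers $\theta_0,\dots,\theta_n$, define
$$N_j=X_1+\dots+X_j,\qquad S_j=\theta_j+N_j,\qquad M=\max_{0\le j\le n}S_j ,$$
where $N_0=0$. Let $d_j=\max_i\theta_i-\theta_j$. With $\ell$ ranging over $1,2,4,\dots$ up to $n$, put
$$\lambda_\ell=\frac{\min_{j\ge\ell}d_j}{\sqrt\ell},\qquad \Lambda=1+\sum_\ell\frac{\sqrt\ell}{(1+\lambda_\ell)^2}.$$
The quantity $\Lambda$ measures the fluctuations on those time scales at which the maximum may plausibly occur. We always have $\Lambda\le5\sqrt n$ for $n\ge1$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. In this section they depend only on $\sigma$.

**THEOREM 1.** *Assume (2). For every $k\ge4$ and every $k$-wise independent law $P$,*
$$|E_PM-E_\mu M|\le \frac{C\Lambda}{k}\le\frac{5C\sqrt n}{k}.$$

Section 2.2 attains the order $\sqrt n/k$ for the even $n\in\{k+1,k+2\}$. To see this, take $\theta_0=\theta_n=0$ and all other $\theta_j$ very negative.

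For another illustration, take $\theta_j=-\delta j$ with $\delta>0$. Then $\Lambda\le C(1+1/\delta)$ for all $n$. Letting $n\to\infty$, the mean stationary wait of a single-server queue is determined to within $C(1+1/\delta)/k$. In heavy traffic that mean has order $1/\delta$.

### 3.2. Complex-Time Smoothing

We add rare small jumps to every step. Hölder's inequality gives, for centered $Y$,
$$EY^+=\tfrac12E|Y|\ge\tfrac12(EY^2)^{3/2}(EY^4)^{-1/2}. \tag{3}$$
Fix $\rho\in(0,1]$, depending only on $\sigma$, such that every centered $Y$ with $EY^2\ge\sigma^2$ and $EY^4\le16$ satisfies
$$\Pr(Y\ge2\rho)\ge\rho,\qquad \Pr(Y\le-2\rho)\ge\rho. \tag{4}$$
Such a $\rho$ exists because $\sigma^3/8\le EY^+\le2\rho+2\Pr(Y\ge2\rho)^{3/4}$, and likewise for $-Y$.

Let $\nu$ be the uniform law on $[-\rho,\rho]$. For complex $z$, define
$$\pi_z=e^{-z}\sum_{r\ge0}\frac{z^r}{r!}\,\nu^{*r}.$$
This is a symmetric complex measure of total mass one. Its Fourier transform is $e^{-za(\omega)}$, where
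$$a(\omega)=1-\frac{\sin\rho\omega}{\rho\omega}\ge c\min(1,\omega^2).$$
For real $t\ge0$, $\pi_t$ is a compound Poisson law with variance $t\rho^2/3$ and fourth moment $t\rho^4/5+t^2\rho^4/3$.

Regard $M$ as a function of the step vector $x$, and set
$$M_z(x)=\int M(x+\xi)\,\pi_z^{\otimes n}(d\xi),\qquad \psi(z)=E_PM_z-E_\mu M_z .$$
Since $|M(x+\xi)-M(x)|\le\sum_l|\xi_l|$, the function $\psi$ is entire. We want to bound $\psi(0)$.

For real $t\ge0$, let $\Delta_x(t)=M_t(x)-M(x)$. By Jensen's inequality, this is nonnegative and nondecreasing in $t$. Its expectations under the two laws are denoted by $\Delta_P(t)$ and $\Delta_\mu(t)$. Thus
$$\Delta_P(t)-\Delta_\mu(t)=\psi(t)-\psi(0). \tag{5}$$

The proof rests on three estimates.

- Under independence, noise of rate $t\le1$ changes the expected maximum by $O(t\Lambda)$ (Lemma 2).
- Noise of rate about $(\log k)/k$ makes the two laws nearly indistinguishable to $M$ (Lemma 3).
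- The effect of noise at a complex rate is controlled, path by path, by its effect at real rates (Lemma 4).

The first two estimates give only $\psi(0)\le C\Lambda(\log k)/k$. The third lets us apply the three-lines theorem, which removes the logarithm. It also supplies the lower bound on $\psi(0)$.

The principle that limited independence plus noise imitates independence is due to Haramaty et al. (2018). Lemma 3 adapts the decomposition of Forbes and Kelley (2018), modified so that the error does not grow with the number of steps. Lemma 4 uses exponential weights in the manner of Davies (1989). Improving semigroup estimates by complex analysis is familiar from Coulhon and Sikora (2008).

## 4. The Model

A single provider sees $m$ patients in a fixed order during a session of length $T$. A schedule is a vector $\mathbf s=(s_0,\dots,s_m)\ge0$ with sum $T$. Patient $i$ is booked at $g_i=s_0+\dots+s_{i-1}$, and the provider starts at $g_1$. Patients who attend are punctual.

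Patient $i$ has attendance indicator $b_i$, service duration $u_i\ge0$ and workload $V_i=b_iu_i$. Waiting times satisfy
$$W_1=0,\qquad W_{i+1}=(W_i+V_i-s_i)^+.$$
Overtime is $W_{m+1}$, and idle time is $I=W_{m+1}+\sum_{i=1}^m(s_i-V_i)$. As in Kong et al. (2020), only patients who attend incur waiting costs:
$$f(\mathbf s)=\sum_{i=1}^mc_ib_iW_i+c_OW_{m+1}+c_II .$$

The law of each pair $(b_i,u_i)$ is prescribed and may depend on $\mathbf s$ in any way. The leading case is $\Pr(b_i=1)=p(g_i)$ for a time-of-day curve $p$. Let $\mu_{\mathbf s}$ be the product of these laws, and let $\mathcal P_k(\mathbf s)$ be the set of their $k$-wise independent couplings. Define
$$Z(\mathbf s)=E_{\mu_{\mathbf s}}f(\mathbf s),\qquad Z_k(\mathbf s)=\sup_{P\in\mathcal P_k(\mathbf s)}E_Pf(\mathbf s).$$

We make two assumptions, with parameters $\sigma>0$ and $\kappa\ge1$.

- **(A1)** In a suitable unit of time, $\operatorname{Var}V_i\ge\sigma^2$ and $E(V_i-EV_i)^4\le1$ for every patient and every feasible schedule.
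- **(A2)** The rates $c_O,c_I$ are positive, with $1/\kappa\le c_O/c_I\le\kappa$. For some $c_w\in[0,\kappa c_I]$, every $c_i$ lies in $[c_w,\kappa c_w]$.

With unit durations, (A1) holds with $\sigma=0.3$ for every show-up curve with values in $[0.1,0.9]$. For unit durations and $k\ge4$, $\mathcal P_k(\mathbf s)$ is also exactly the set of laws on $\mathbb R^m$ that match the moments of $\mu_{\mathbf s}$ through degree $k$. Indeed, the condition $E[b_i^2(1-b_i)^2]=0$ forces binary support. With random durations, $\mathcal P_k(\mathbf s)$ fixes marginal distributions and not only moments.

### 4.1. Reformulation

Unrolling the recursion gives
$$W_i=\max_{0\le j<i}\ \sum_{l=i-j}^{i-1}(V_l-s_l).$$
Thus $W_i$ is a maximum of the form studied in Section 3. Let $\Lambda_i$ be its parameter, with $\Lambda_1=1$.

A single $\Lambda_i$ can be much larger than the corresponding mean wait. Lemma 5 shows that this cannot happen on average over the session. From here on, constants may also depend on $\kappa$.

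**THEOREM 2.** *Assume (A1) and (A2). There is a constant $C=C(\sigma,\kappa)$ such that, for every $m$, every $k\ge4$, every feasible schedule $\mathbf s$ and every $P\in\mathcal P_k(\mathbf s)$,*
$$|E_Pf(\mathbf s)-Z(\mathbf s)|\le\frac Ck\,Z(\mathbf s).$$
*In particular, $Z(\mathbf s)\le Z_k(\mathbf s)\le(1+C/k)Z(\mathbf s)$.*

### 4.2. Near-Optimal Schedules

The feasible set may be arbitrary, so both continuous and fixed slot lengths are covered. In the next result, even the unknown dependence among patients may change with the schedule.

**COROLLARY 1.** *Assume (A1) and (A2), and let $k\ge\max(4,2C)$, with $C$ from Theorem 2. Suppose that $\hat{\mathbf s}$ minimizes either $Z$ or $Z_k$ over the feasible set. Then, for every family of laws $P_{\mathbf s}\in\mathcal P_k(\mathbf s)$,*
$$E_{P_{\hat{\mathbf s}}}f(\hat{\mathbf s})\le\Big(1+\frac{4C}k\Big)\inf_{\mathbf s}E_{P_{\mathbf s}}f(\mathbf s).$$

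*Proof:* Put $\varepsilon=C/k\le1/2$. In either case, Theorem 2 bounds the left side by $(1+\varepsilon)Z(\mathbf s)$ for every feasible $\mathbf s$. It also gives $Z(\mathbf s)\le E_{P_{\mathbf s}}f(\mathbf s)/(1-\varepsilon)$. Finally, $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Q.E.D.

### 4.3. Tightness

**PROPOSITION 1.** *For every $k$, there is an instance with unit durations that satisfies (A1) and (A2) with $\sigma=1/2$ and $\kappa=1$, and for which*
$$\inf_{\mathbf s}Z_k(\mathbf s)\ge\Big(1+\frac1{k+1}\Big)\inf_{\mathbf s}Z(\mathbf s).$$

*Proof:* Use Section 2.2 with $m=2r\in\{k+1,k+2\}$, $c_w=0$ and $c_O=c_I=1$. Every schedule has cost $W_{m+1}+I\ge|B-(r-s_0)|$. Booking everyone at time zero has cost exactly $|B-r|$. Since $r$ is a median of $B$ under both laws, $\inf Z=E_\mu|B-r|$ and $\inf Z_k\ge E_P|B-r|$. Now apply (1). Q.E.D.

Total waiting is at most $m^2$ in this instance, so a gap of order $1/k$ persists for all sufficiently small $c_w>0$. Section 2.1 shows that the condition $k\ge4$ is necessary in Theorem 2.

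The variance condition cannot be dropped either. Book $k+1$ patients at time zero, each attending with probability $1/2$. From time $k$ onward, book patients who are certain to attend, at unit intervals. With unit durations, each later patient waits exactly when all of the first $k+1$ attend. A parity law doubles the probability of this event. For $c_w>0$, the ratio of the two expected costs therefore tends to $2$ as the session grows.

## 5. Conclusion

Under (A1) and (A2), dependence that is invisible to $k\ge4$ patients changes expected cost by a fraction of order at most $1/k$, and this order is attained. The amount of joint information needed for a given accuracy does not grow with the session. For such information, the robust and independent scheduling problems have nearly the same value and share their near-optimal schedules.

We have not optimized the constants, and those produced by the proof are large. The results compare the two optimization problems and do not supply an algorithm for either. They also leave open whether an optimal two-moment schedule is good under independence, even though two moments can badly misstate the cost of a given schedule. Other directions are the best constant in Theorem 1 and clinics with several providers.

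## Appendix: Proofs of the Results

Until the proof of Theorem 1 is complete, we assume (2) and $k\ge4$. We subtract a constant so that $\max_j\theta_j=0$, and we fix $j_0$ with $\theta_{j_0}=0$. Thus $\theta_j=-d_j$.

The *noisy steps* are $X_l+\xi_l$, where the $\xi_l\sim\pi_t$ are independent of one another and of $X$. They are centered and four-wise independent under either law. Their fourth moments are at most $C(1+t)^2$, and at most $16$ when $t\le1$.

**LEMMA 1.** *Let $Y_j$ be the partial sums of centered, four-wise independent variables with fourth moments at most $K$, where $K\ge1$. Then*
$$E\max_{i\le j\le i+h}|Y_j-Y_i|^4\le CKh^2, \tag{6}$$
$$E\Big(\max_{j<2\ell}|Y_j|-\tfrac12\lambda_\ell\sqrt\ell\Big)^+\le \frac{CK\sqrt\ell}{(1+\lambda_\ell)^3}, \tag{7}$$
$$E\max_j\big(|Y_j|-d_j/2\big)^+\le CK\Lambda. \tag{8}$$

**Proof of Lemma 1**

Inequality (6) is the standard chaining bound. A sum of $r$ steps has fourth moment at most $3Kr^2$. Hence the largest absolute sum over at most $h/r$ disjoint intervals of length $r$ has $L^4$ norm at most $(3Khr)^{1/4}$. Each $Y_j-Y_i$ uses at most one dyadic interval of each length. Summing over dyadic $r\le h$ proves (6).

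Inequality (7) follows from (6) and $(y-v)^+\le\min(y,y^4/v^3)$ for $y,v\ge0$. Summing (7) over the ranges $\ell\le j<2\ell$ gives (8). Q.E.D.

Since $M\ge N_{j_0}$, inequality (8) gives $0\le EM_t\le C(1+t)^2\Lambda$ under both laws. Therefore
$$|\psi(t)|+\Delta_P(t)+\Delta_\mu(t)\le C(1+t)^2\Lambda\qquad(t\ge0). \tag{9}$$

**LEMMA 2.** *For all $t\ge0$, $\Delta_\mu(t)\le C(t+t^2)\Lambda$.*

**Proof of Lemma 2**

By (9), it suffices to show $\Delta_\mu'(t)\le C\Lambda$ for $t\le1$. In this proof, $X_l,N_j,S_j$ and $M$ refer to the noisy walk under $\mu$. Its steps are independent and satisfy (4).

Let $J$ be the first maximizer of $S_j$. Let $J^-$ and $J^+$ be the first and last indices with $S_j\ge M-\rho$. For an independent $U\sim\nu$ and coordinate vectors $\mathbf e_l$,
$$\Delta_\mu'(t)=\sum_lE\big[M(X+U\mathbf e_l)-M(X)\big].$$
The bracket equals $U$ if $l\le J^-$, and it vanishes if $l>J^+$. It is always at most $1$. Hence
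$$\Delta_\mu'(t)\le E(J^+-J^-). \tag{10}$$

Let $\tau$ be any of $J^-,J,J^+$. Then $N_\tau-d_\tau\ge N_{j_0}-1$, so
$$d_\tau/2\le\max_j(|N_j|-d_j/2)^+-N_{j_0}+1 .$$
By (8), $Ed_\tau\le C\Lambda$. A second application of (8) gives
$$E|Y_\tau|\le C\Lambda \tag{11}$$
for every walk $Y$ as in Lemma 1 with $K\le16$.

Let $X^{(l)}$ be $X$ with step $l$ replaced by an independent copy $X_l'$. Keeping $J=J(X)$, put
$$G_l=M(X^{(l)})-S_J(X^{(l)})\ge0 .$$
Since $X^{(l)}$ has the law of $X$, we have $EG_l=E[X_l\mathbf 1\{l\le J\}]$. Thus $\sum_lEG_l=EN_J\le C\Lambda$.

Define
$$L^+=\{l:J<l\le J^+,\ X_l\le0\},\qquad L^-=\{l:J^-<l\le J,\ X_l\ge0\}.$$
If $l\in L^+$ and $X_l'\ge2\rho$, comparison with index $J^+$ gives $G_l\ge\rho$. If $l\in L^-$ and $X_l'\le-2\rho$, comparison with $J^-$ gives the same bound. By (4),
$$\rho^2E\big(|L^+|+|L^-|\big)\le C\Lambda.$$

Finally, let $Y_j^\pm=\sum_{l\le j}\big(\Pr(\pm X_l\le0)-\mathbf 1\{\pm X_l\le0\}\big)$. Each of these probabilities is at least $\rho$, so
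$$\rho(J^+-J^-)\le|L^+|+|L^-|+(Y^+_{J^+}-Y^+_J)+(Y^-_J-Y^-_{J^-}).$$
Take expectations and use (10) and (11). Q.E.D.

**LEMMA 3.** *There is a constant $C_1\ge1$ such that, if $k\ge16$ and $C_1(\log k)/k\le t\le1$, then $|\psi(t)|\le C\Lambda/k^2$.*

**Proof of Lemma 3**

Write $\tilde N_j$ for the noisy partial sums, and put $\eta=k^{-6}$.

*Step 1: truncating the horizon.* We claim that it suffices to prove, for all $n$ and $\theta$, that
$$|\psi(t)|\le C\eta\sqrt n. \tag{12}$$
Let $L$ be the smallest power of two with $\sqrt L\ge k^4\Lambda$. If $n<L$, then (12) is enough.

Otherwise, the definition of $\Lambda$ gives $1+\lambda_\ell\ge k^2$ for every dyadic $\ell\in[L,n]$. In particular $j_0<L$. Deleting the indices $j\ge L$ lowers the noisy maximum by at most
$$\max_{j\ge L}(|\tilde N_j|-d_j/2)^++\big(|\tilde N_{j_0}|-\tfrac12\lambda_L\sqrt L\big)^+.$$
By (7), under either law this has expectation at most
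$$C\sum_{\ell\ge L}\sqrt\ell\,(1+\lambda_\ell)^{-3}\le C\Lambda/k^2.$$
Applying (12) to the shortened walk proves the claim.

*Step 2: checkpoints.* Split $\{0,\dots,n\}$ into $O(\eta^{-4})$ consecutive groups of at most $\lfloor\eta^4n\rfloor+1$ indices. In each group, choose an index that maximizes $\theta_j$ and call it a checkpoint. Restricting the maximum to checkpoints loses at most the largest oscillation of $\tilde N$ within a group. By (6), the expected loss is at most $C(\eta^{-4}\eta^8n^2)^{1/4}=C\eta\sqrt n$.

Put $\Omega=\eta^{-5}/\sqrt n$. Let $g$ be the probability density proportional to $(\sin(\Omega y/4)/y)^4$. Its Fourier transform is supported in $[-\Omega,\Omega]$, its second moment is $O(\Omega^{-2})$, and $\|g\|_2^2=O(\Omega)$.

Add an independent variable with density $g$ to the noisy walk at the start, and another just after each checkpoint. The sum of their absolute values has $L^2$ norm $O(\eta\sqrt n)$. Let $\hat M$ be the resulting maximum over checkpoints, including the offsets $\theta_j$. Let $\hat N$ be the final position, without offset. Both have second moment $O(n)$.

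With $R=\sqrt n/\eta$, clipping $\hat M$ to $[-R,R]$ and applying Chebyshev's inequality give, under either law,
$$EM_t=R-\int_{-R}^R\Pr(\hat M\le y,\ |\hat N|\le R)\,dy+O(\eta\sqrt n).$$
It remains to show that, for each fixed $y$, the integrand differs by $O(\eta^2)$ between the two laws.

*Step 3: a product of operators.* Let $\mathcal H\subset L^2(\mathbb R)$ consist of the functions with Fourier support in $[-\Omega,\Omega]$. Split the steps into $B=O(\eta^{-40})$ consecutive blocks of at most $\lceil\eta^{40}n\rceil$ steps, with a cut at every checkpoint. Let block $b$ have $n_b$ steps, and let $Y_b$ be the sum of its original steps $X_l$.

Given $X$, the density of $\hat N$ on the event $\{\hat M\le y\}$ is $h_B$, where
$$h_b=K_bD_b\tilde U_bh_{b-1}.$$
Here $\tilde U_b$ and $D_b$ are the Fourier multipliers $e^{i\omega Y_b}$ and $e^{-tn_ba(\omega)}$. If block $b$ ends at a checkpoint $j$, then $K_b$ multiplies by the indicator of $(-\infty,y-\theta_j]$ and convolves with $g$. Otherwise $K_b$ is the identity. The initial function $h_0$ is $g$, with the checkpoint operation applied if $0$ is a checkpoint. All these operators are contractions on $\mathcal H$.

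We define approximate multipliers $U_b$ in two cases.

- If $\eta^{40}n\le1$, all blocks are single steps. Put $U_b=\tilde U_b$ and $\beta_b=0$.
- Otherwise, $n_b\le2\eta^{40}n$ and $\Omega\le1$. Put $U_b=1+i\omega Y_b-\omega^2Y_b^2/2$ and $\beta_b=\Omega^4n_b^2$.

In the second case, $|U_b|^2=1+\omega^4Y_b^4/4$. Thus in both cases $\sum_b\beta_b\le1$ and, for $|\omega|\le\Omega$,
$$E_\mu|U_b|^2\le1+\beta_b,\qquad \operatorname{Var}_\mu U_b\le Cn_ba(\omega)+\beta_b .$$
Take $q=ct\le1$ with $c$ small enough. Then
$$e^{-2tn_ba(\omega)}\big(E_\mu|U_b|^2+q\operatorname{Var}_\mu U_b\big)\le1+2\beta_b .$$
Put $A_b=K_bD_bU_b$, $\bar A_b=E_\mu A_b$ and $A_b'=A_b-\bar A_b$. Plancherel's identity gives, for every fixed $v\in\mathcal H$,
$$\|\bar A_bv\|^2+(1+q)E_\mu\|A_b'v\|^2\le(1+2\beta_b)\|v\|^2. \tag{13}$$

*Step 4: truncating the expansion.* Expand $(\bar A_b+A_b')\cdots(\bar A_1+A_1')h_0$. Let $f_b^r$ be the sum of the terms with exactly $r$ primed factors. Distinct terms are orthogonal under $\mu$, and
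$$f_b^r=\bar A_bf_{b-1}^r+A_b'f_{b-1}^{r-1}.$$
Induction using (13) yields
$$\sum_r(1+q)^rE_\mu\|f_b^r\|^2\le e^2\|h_0\|^2\le C\Omega. \tag{14}$$

Let $r_0=\lfloor k/4\rfloor-1\ge k/8$ and $v_b=\sum_{r\le r_0}f_b^r$. Then $v_b=A_bv_{b-1}-A_b'f_{b-1}^{r_0}$. Since the exact operators are contractions,
$$\|v_B-h_B\|\le\sum_b\Big(\|U_b-\tilde U_b\|\,\|v_{b-1}\|+\|A_b'f_{b-1}^{r_0}\|\Big). \tag{15}$$

The quantities $\|A_b'f_{b-1}^{r_0}\|^2$ and $Y_b^2\|v_{b-1}\|^2$ are finite sums of functions of at most $4r_0+4\le k$ coordinates. These functions are integrable, since no coordinate occurs with a power above four. Their expectations therefore agree under $P$ and $\mu$. By (14), under either law,
$$E\|A_b'f_{b-1}^{r_0}\|\le\big(E_\mu\|f_b^{r_0+1}\|^2\big)^{1/2}\le C\sqrt\Omega\,(1+q)^{-r_0/2}.$$

The first term in (15) vanishes in the first case. In the second case, $\|U_b-\tilde U_b\|\le\Omega^3|Y_b|^3$. Moreover, $Y_b$ and $v_{b-1}$ are independent under $\mu$. Hence, under either law,
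$$E\big[|Y_b|^3\|v_{b-1}\|\big]\le(EY_b^4)^{1/2}\big(E[Y_b^2\|v_{b-1}\|^2]\big)^{1/2}\le Cn_b^{3/2}\sqrt\Omega .$$
In this case we also have $\Omega^3\sum_bn_b^{3/2}\le\sqrt2\,\eta^5$. Therefore, under either law,
$$E\|v_B-h_B\|\le C\sqrt\Omega\,\big(\eta^5+\eta^{-40}(1+q)^{-r_0/2}\big)\le C\sqrt\Omega\,\eta^5,$$
provided that $C_1$ is large enough.

The integral of $v_B$ over $[-R,R]$ has the same expectation under both laws. Replacing $h_B$ by $v_B$ changes the expected integral by at most $C\sqrt{R\Omega}\,\eta^5=C\eta^2$. This proves (12). Q.E.D.

For $\operatorname{Re}z>0$, put $z^*=|z|^2/\operatorname{Re}z$, so that $z^*\ge|z|$. Let $\gamma_i=31\cdot32^{-i-1}$ for $i\ge0$. These weights sum to one, and $\sum_i16^i\gamma_i<\infty$.

**LEMMA 4.** *There is a constant $C_2\ge1$ such that, for every step vector $x$, every $z$ with $\operatorname{Re}z>0$ and every $R\ge1$,*
$$|M_z(x)-M(x)|\le\frac{C_2}R\sum_{i\ge0}\gamma_i\,\Delta_x(4^iR^3z^*).$$

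**Proof of Lemma 4**

*Step 1: tails under complex noise.* Let $r\ge1$, and let $h\ge0$ be an integer with $hz^*\le2r^2$. Let $\beta_0,\dots,\beta_h\in[-\infty,0]$ have maximum $0$, with $\beta_h$ finite. Define
$$F(y)=\pi_z^{\otimes h}\Big(\max_j(\beta_j+\xi_1+\dots+\xi_j)>y\Big),\qquad \|v\|_\pm=\|e^{\pm y/r}v(y)\|_{L^2(dy)}.$$
We claim that
$$\|F\|_++\|1-F\|_-\le C\sqrt r. \tag{16}$$

Let $U\sim\nu$ and $|\lambda|\le1$. By symmetry,
$$Ee^{(\lambda+i\omega)U}=E[\cosh\lambda U\cos\omega U]+iE[\sinh\lambda U\sin\omega U].$$
Since $E\sin^2\omega U\le2a(\omega)$, this differs from $1-a(\omega)$ by at most $\lambda^2+3|\lambda|\sqrt{a(\omega)}$. Consequently,
$$\log\Big|\int e^{(\lambda+i\omega)y}\pi_z(dy)\Big|\le-a(\omega)\operatorname{Re}z+|z|\big(\lambda^2+3|\lambda|\sqrt{a(\omega)}\big)\le4\lambda^2z^*.$$
By Plancherel's identity, convolution with $\pi_z$ has norm at most $e^{4z^*/r^2}$ for both $\|\cdot\|_+$ and $\|\cdot\|_-$.

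Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[r,\infty)$, with $|\chi''|\le C/r^2$. Taylor's formula and $EU=0$ give $\|\nu*\chi-\chi\|_\pm\le Cr^{-3/2}$. The identity
$$\pi_z*\chi-\chi=z\int_0^1\pi_{\alpha z}*(\nu*\chi-\chi)\,d\alpha$$
then bounds $\|\pi_z*\chi-\chi\|_\pm$ by $Ce^{4z^*/r^2}|z|r^{-3/2}$.

We have $F=F_0$ in the following backward recursion. Start with $F_h=\mathbf 1\{y<\beta_h\}$. For $j<h$, let $F_j=1$ on $y<\beta_j$, and let $F_j=\pi_z*F_{j+1}$ elsewhere. Since $\beta_j\le0$, the differences $e_j=F_j-\chi$ satisfy
$$e_j=\mathbf 1\{y\ge\beta_j\}\,(\pi_z*e_{j+1}+\pi_z*\chi-\chi).$$
Hence
$$\|e_j\|_\pm\le e^{4z^*/r^2}\big(\|e_{j+1}\|_\pm+C|z|r^{-3/2}\big). \tag{17}$$

Initially $\|e_h\|_+\le C\sqrt r$. Because $h|z|\le hz^*\le2r^2$, iteration gives $\|e_j\|_+\le C\sqrt r$ for every $j$. At an index with $\beta_j=0$, the function $e_j$ vanishes on $y<0$, so $\|e_j\|_-\le\|e_j\|_+$. Iterating (17) from that index gives $\|e_0\|_-\le C\sqrt r$. Since $\|\chi\|_++\|1-\chi\|_-\le C\sqrt r$, claim (16) follows.

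*Step 2: indices near a maximizer.* Fix $x$ and a maximizer $\tau$ of $S_j$. Put $v=Rz^*$, $u=R^3z^*$ and $\Xi_j=\xi_1+\dots+\xi_j$. The measure $\pi_z$ has mass one and mean zero, so
$$M_z-M=\int\Big[\max_j(S_j+\Xi_j-\Xi_\tau)-M\Big]\,d\pi_z^{\otimes n}. \tag{18}$$

Let $H_0$ be the bracket with the maximum restricted to $|j-\tau|\le1/v$. It is nonnegative and depends on $h\le2/v$ noise coordinates. It vanishes when these coordinates have no jumps.

Grouping by the number of jumps, write $\pi_z^{\otimes h}=e^{-hz}\sum_pz^pQ_p$. The measures $Q_p$ are positive and do not depend on $z$. Since $|z|\le v/R$,
$$\Big|\int H_0\,d\pi_z^{\otimes h}\Big|\le\frac1R\sum_{p\ge1}v^p\int H_0\,dQ_p\le\frac{e^2}R\Delta_x(v)\le\frac{e^2}R\Delta_x(u). \tag{19}$$

*Step 3: the remaining indices.* For $\ell=2/v,4/v,8/v,\dots$, consider the two index sets
$$\{j:\ell/2<j-\tau\le\ell\},\qquad\{j:\ell/2<\tau-j\le\ell\}.$$
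Add the nonempty sets to the maximum one at a time, in order of increasing $\ell$.

Suppose that we add a set $A$ on the right of the current index interval $K$. The left case is symmetric. Let $o$ be the right endpoint of $K$, and define
$$Y_A=\max_{j\in A}(S_j+\Xi_j-\Xi_o),\qquad Y_K=\max_{j\in K}(S_j+\Xi_j-\Xi_o).$$
The bracket in (18) increases by $(Y_A-Y_K)^+$. The two maxima use disjoint sets of at most $2\ell$ noise coordinates each. If $F_A$ and $F_K$ are their complex tail functions, Fubini's theorem shows that the increase has integral
$$\int F_A(y)\big(1-F_K(y)\big)\,dy .$$

Put $g_A=M-\max_{j\in A}S_j\ge0$ and $r=\sqrt{v\ell}\ge1$. Claim (16) applies to $Y_A-(M-g_A)$. By symmetry of $\pi_z$, it also applies to $Y_K-M$. The Cauchy–Schwarz inequality now bounds the modulus of the integral by
$$Cre^{-g_A/r}\le\frac CR\sqrt{u\ell}\,\exp\big(-g_A/\sqrt{u\ell}\big). \tag{20}$$

We compare this with real noise. Use (18) at rate $4^iu$, keeping only $\tau$ and a maximizer within $A$. These indices are more than $\ell/2\ge1/u$ steps apart. By (3), there is a constant $c_0>0$ such that
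$$\Delta_x(4^iu)\ge2c_0\,2^i\sqrt{u\ell}-g_A\qquad(i\ge0).$$

Assign $A$ to the smallest $i\ge0$ with $g_A\le c_02^i\sqrt{u\ell}$. Every set assigned to $i$ satisfies $\sqrt{u\ell}\le\Delta_x(4^iu)/c_0$. There are at most two sets for each dyadic scale, so the sum of $\sqrt{u\ell}$ over the sets assigned to $i$ is at most $C\Delta_x(4^iu)$.

For $i\ge1$, minimality bounds the exponential in (20) by $\exp(-c_02^{i-1})\le C\gamma_i$. For $i=0$, the bound $C\gamma_0$ is immediate. Summing (20) and adding (19) proves the lemma. Q.E.D.

**Proof of Theorem 1**

For $4\le k<16$, use (9). Assume $k\ge16$, and rescale by setting
$$\Psi(\zeta)=\frac k\Lambda\psi(\zeta/k),\qquad D_P(\zeta)=\frac k\Lambda\Delta_P(\zeta/k),\qquad D_\mu(\zeta)=\frac k\Lambda\Delta_\mu(\zeta/k).$$
Define
$$H=1+\sup_{\zeta\ge0}\frac{|\Psi(\zeta)|}{(1+\zeta)^2}.$$
This is finite by (9). We show that $H\le C$.

Lemma 2 and (5) give, for real $\zeta\ge0$,
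$$D_\mu(\zeta)\le C(1+\zeta)^2,\qquad D_P(\zeta)\le CH(1+\zeta)^2. \tag{21}$$
If $\operatorname{Re}\zeta\ge1$, then $\zeta^*\le|\zeta|^2$. Lemma 4 with $R=1$ therefore gives
$$|\Psi(\zeta)|\le|\Psi(0)|+C_2\sum_i\gamma_i\,(D_P+D_\mu)(4^i|\zeta|^2)\le CH|\zeta|^4. \tag{22}$$
Put $Q=C_1\log k$. Using Lemma 3 when $\zeta\le k$ and (9) when $\zeta\ge k$, we obtain
$$|\Psi(\zeta)|\le C\zeta^2/k\qquad\text{for real }\zeta\ge Q. \tag{23}$$

On the strip $0\le\operatorname{Re}\varphi\le\pi/2$, consider
$$G(\varphi)=\frac{\Psi(1+Q\sin\varphi)}{(1+Q\sin\varphi)^4}.$$
On this strip $\operatorname{Re}\sin\varphi\ge0$. Thus $G$ is holomorphic and, by (22), bounded by $CH$. On the right edge, $\sin\varphi$ is real and at least $1$, so (23) gives $|G|\le C/k$ there. Hadamard's three-lines theorem yields
$$|G(\varphi)|\le CH\,k^{-2\varphi/\pi}\qquad(0\le\varphi\le\pi/2).$$
Since $\varphi\ge\sin\varphi$, it follows that
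$$|\Psi(\zeta)|\le CH\zeta^4\exp\Big(-\frac{2(\zeta-1)}{\pi C_1}\Big)\qquad(1\le\zeta\le1+Q).$$
The coefficient of $H$ does not involve $k$, and it tends to zero as $\zeta\to\infty$. Together with (23), this gives a constant $\zeta_0\ge1$, depending only on $\sigma$, such that
$$|\Psi(\zeta)|\le H/6+C\zeta^2\qquad(\zeta\ge\zeta_0). \tag{24}$$

Next apply Lemma 4 at $z=\zeta_0/k$ with $R=2C_2$. Writing $y_i=4^iR^3\zeta_0$, we get $2D_P(\zeta_0)\le\sum_i\gamma_iD_P(y_i)$. Subtract $D_P(\zeta_0)$ from both sides and use (5), (21) and (24):
$$D_P(\zeta_0)\le\sum_i\gamma_i\big[D_\mu(y_i)-D_\mu(\zeta_0)+\Psi(y_i)-\Psi(\zeta_0)\big]\le H/3+C .$$
For $0\le\zeta\le\zeta_0$, identity (5) and monotonicity give
$$|\Psi(\zeta)|\le|\Psi(\zeta_0)|+D_P(\zeta_0)+D_\mu(\zeta_0)\le H/2+C .$$
Together with (24), this shows $H\le H/2+C$. Hence $H\le C$, and $|\psi(0)|\le C\Lambda/k$. Q.E.D.

We now return to the model of Section 4. Fix a schedule and write $w_i=E_{\mu_{\mathbf s}}W_i$.

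**LEMMA 5.** *Under (A1), $\sum_{i=1}^{m+1}\Lambda_i\le C\big(m+\sum_{i=1}^{m+1}w_i\big)$.*

**Proof of Lemma 5**

Let $\bar w_i$ be the waiting times obtained when each workload is replaced by its mean. By Jensen's inequality, $\bar w_i\le w_i$. The corresponding idle times are
$$y_l=\bar w_{l+1}-\bar w_l-EV_l+s_l\ge0.$$
Write $y[l,l')=y_l+\dots+y_{l'-1}$. For the walk that represents $W_i$, we have $d_j=\bar w_{i-j}+y[i-j,i)$. Its parameters therefore satisfy
$$\lambda_{i,\ell}\ge y[i-\ell,i)/\sqrt\ell .$$

The sum $\sum_{j=l}^{l+h-1}(V_j-s_j)$ has mean at least $-\bar w_l-y[l,l+h)$, and $W_{l+h}$ dominates its positive part. By (3), there is a constant $c_*>0$ such that
$$w_l+w_{l+h}+y[l,l+h)\ge c_*\sqrt h .$$
Call the interval $[l,l+h)$ *busy* if $y[l,l+h)\le c_*\sqrt h/2$, and let $n(h)$ count the busy intervals of length $h$. Each has an endpoint with mean wait at least $c_*\sqrt h/4$. Hence $n(h)\le2\,\#\{l:w_l\ge c_*\sqrt h/4\}$, and
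$$\sum_{h=1,2,4,\dots}\sqrt h\,n(h)\le C\sum_lw_l. \tag{25}$$

Fix an integer $e_0\ge0$ with $2^{e_0}\ge4/c_*$. For an integer $e\ge0$, put $q=4^{e+e_0}$. Suppose that $\ell\ge q$ and $\lambda_{i,\ell}\le2^e$. Split $[i-\ell,i)$ into $q$ intervals of length $\ell/q$. At most $2^{e+1}\sqrt q/c_*\le q/2$ of them fail to be busy.

A given interval occurs in this way for at most $q$ values of $i$. Double counting gives
$$\#\{i:\lambda_{i,\ell}\le2^e\}\le2n(\ell/q).$$
For $\ell<q$, bound this count by $m+1$. Using (25), we obtain
$$\sum_\ell\sqrt\ell\;\#\{i:\lambda_{i,\ell}\le2^e\}\le C2^e\Big(m+\sum_lw_l\Big).$$
Finally, $(1+\lambda)^{-2}\le\sum_{e\ge0}4^{1-e}\mathbf 1\{\lambda\le2^e\}$. Summing over $e$ proves the lemma. Q.E.D.

**Proof of Theorem 2**

Let $p_i=\Pr(b_i=1)$, and let $V_i'$ be an independent copy of $V_i$. By (A1) and the Cauchy–Schwarz inequality,
$$2p_i\ge\Pr(V_i\ne V_i')\ge\frac{(E(V_i-V_i')^2)^2}{E(V_i-V_i')^4}\ge\frac{\sigma^4}4 .$$

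Suppose first that $k\ge5$. Conditional on $b_i=1$, the earlier workloads keep their marginals and are $(k-1)$-wise independent. Theorem 1 gives $|E_P[b_iW_i]-p_iw_i|\le C\Lambda_i/k$. If $k=4$, it gives $0\le E_P[b_iW_i]\le E_PW_i\le w_i+C\Lambda_i$. In both cases,
$$|E_P[b_iW_i]-p_iw_i|\le C(\Lambda_i+w_i)/k .$$

The difference $I-W_{m+1}$ has the same expectation under both laws. Applying Theorem 1 to $W_{m+1}$ and using Lemma 5, we obtain
$$|E_Pf(\mathbf s)-Z(\mathbf s)|\le\frac Ck\Big[c_w\Big(m+\sum_{i=1}^{m+1}w_i\Big)+c_I\sqrt m\Big]. \tag{26}$$

It remains to compare the bracket with $Z(\mathbf s)$. All expectations below are under $\mu_{\mathbf s}$. The idle times $I_l=W_{l+1}-W_l-(V_l-s_l)$ are nonnegative and sum to $I$. Moreover,
$$|V_l-s_l|\le W_l+W_{l+1}+I_l,\qquad\Big|\sum_{l=1}^m(V_l-s_l)\Big|\le W_{m+1}+I .$$
Every integrable $Y$ satisfies $E|Y|\ge\frac12E|Y-EY|$. Together with (3) and (A1), this gives
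$$m\le C\Big(\sum_{i=1}^{m+1}w_i+EI\Big),\qquad\sqrt m\le C(w_{m+1}+EI).$$
By (A2) and the bound $p_i\ge\sigma^4/8$, the bracket in (26) is therefore at most
$$C\Big(\sum_{i=1}^mc_ip_iw_i+c_Ow_{m+1}+c_IEI\Big)=CZ(\mathbf s).$$
Q.E.D.
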